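\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Optimal order of the information loss in exact conditional inference for relative risk and risk difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block of $n$ pairs of independent binary observations, one from each of two populations, is to be converted, with randomization allowed, into an output whose conditional distribution depends only on a given measure of association. This paper determines the order of the least Fisher information that such a conversion must lose, expressed as a number of pairs. For the relative risk and the risk difference the order is $n^{1/2}$, both on average and in the worst case over any closed square of probabilities inside $(0,1)^2$. For the odds ratio, by contrast, classical conditioning has bounded loss. For the relative risk the order rises to $n^{2/3}$ if the conditional distribution must be an exponential family whose natural parameter is the log relative risk, and to $n$ if the output must consist of the Bernoulli variables used by Mendo's estimators for rare events.
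\end{abstract}

\section{Introduction}
\label{sec:intro}

Let a dichotomous attribute occur with probability $p_1$ in one population and $p_2$ in another, and write $q_i=1-p_i$. The populations are usually compared through the \emph{relative risk} (RR) $\theta=p_1/p_2$, the \emph{odds ratio} (OR) $\psi=p_1q_2/(p_2q_1)$ or the \emph{risk difference} (RD) $p_1-p_2$. Each choice leaves a nuisance parameter, the baseline risk. Samples are assumed to be independent and to arrive in pairs, with one member from each population.

Mendo \cite{Mendo26a} removes the baseline risk by means of an inner loop that turns the samples into Bernoulli variables with odds $\theta$ or $\psi$. For RR this loop is the two-coin algorithm \cite{Goncalves17}, and for OR it is a two-population form of von Neumann's method \cite{vonNeumann51}. An outer loop then applies the one-population estimators of \cite{Mendo25}. As the target error tends to $0$, the efficiency bounds in \cite[theorem~2]{Mendo26a} tend to
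\begin{equation}
\label{eq:limit}
1-\frac{2p_1p_2}{p_1+p_2} \quad \text{for RR}, \qquad
1-\frac{(p_1-p_2)^2}{p_1q_2+p_2q_1} \quad \text{for OR}.
\end{equation}
These values are near $1$ for rare events, but they show that the inner loop gives up a fixed share of the information. Elias \cite{Elias72} and Peres \cite{Peres92} removed the corresponding waste from von Neumann's method by processing long blocks. Whether this can be done with two populations is left open in \cite[section~2]{Mendo26a}.

This work determines how far block processing can improve the inner loop. If the outputs must remain the same Bernoulli variables, a short argument shows that nothing is gained. The substantial question arises when only their essential property is kept: conditioned on an observed variable, such as the number of outputs, their distribution is \emph{exactly} free of the baseline risk. A procedure with this property will be called an \emph{exact reduction}. It yields exact tests and confidence sets, and a true likelihood that can be multiplied across blocks with different baselines. Its \emph{deficiency}, a term borrowed from \cite{Hodges70}, is the information that it loses, measured in pairs.

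For OR, an exact reduction is obtained by conditioning on the total number of successes \cite{Fisher35}, and its loss is known to be small \cite{Liang84,Schervish25,Events26}. For RR the same device works if each population is observed until a fixed number of failures, because $\log\theta$ is then a natural parameter \cite[chapter~4]{Lehmann05}; but this needs unbounded and unequal sample sizes. Unbounded samples are also used by the two-stage estimators of \cite{Mendo26b}, whose efficiency approaches $1$ for small target errors. With fixed sample sizes, exact intervals for RR and RD are normally built by guarding against the worst baseline \cite{Santner80,Wang15}. The general problem of finding transformations that eliminate a nuisance parameter is discussed in \cite{Battey24}.

The contribution of this paper is a lower bound of order $n^{1/2}$ on the deficiency of \emph{every} exact reduction of $n$ pairs for RR or RD, together with a construction that attains this order. Both are proved for wider classes of parameters. In addition, it is shown that for RR the optimal order cannot be reached by a conditional distribution of the same form as in Fisher's exact test. Table~\ref{tab:orders} collects the results.

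\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Parameter & Allowed outputs & Least deficiency & Result \\
\hline
RR, OR & Bernoulli, with odds $\theta$ or $\psi$ & order $n$ & Proposition~\ref{prop:coins} \\
RR & exponential type & order $n^{2/3}$ & Theorem~\ref{theo:exp} \\
RR, RD & arbitrary & order $n^{1/2}$ & Theorems~\ref{theo:lower} and \ref{theo:upper} \\
OR & arbitrary & bounded & Proposition~\ref{prop:OR} \\
\hline
\end{tabular}
\caption{Least deficiency, on average or in the worst case over a closed square in $(0,1)^2$}
\label{tab:orders}
\end{table}

The results have some limitations. As in the methods of Elias and Peres, the block length is fixed. The lower bounds in the theorems hold on average over open sets, rather than at each point, and the best constants are not determined. Performance is measured by Fisher information, and no new outer loop with guaranteed mean-square error is constructed.

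Throughout, $p=(p_1,p_2)$, and $X=(X_1,X_2)$ contains the numbers of successes in the block. Its probability function is
\[
b_p(x)=\binom{n}{x_1}\binom{n}{x_2}p_1^{x_1}q_1^{n-x_1}p_2^{x_2}q_2^{n-x_2}.
\]
The diagonal matrix with entries $p_iq_i$ is denoted by $\Sigma$, and $\logit p$ is the vector with entries $\log(p_i/q_i)$. Squares are understood to have positive area. The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and may change between occurrences.

Section~\ref{sec:red} defines exact reductions and treats two elementary cases. Section~\ref{sec:least} gives the lower bound and the matching construction. Section~\ref{sec:exp} deals with reductions of exponential type, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Exact reductions}
\label{sec:red}

The parameter of interest is assumed to have the form
\begin{equation}
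\label{eq:zeta}
\zeta=P_1/P_2,
\end{equation}
where $P_1$ and $P_2$ are non-zero polynomials in $p_1,q_1,p_2,q_2$ with non-negative coefficients, and the gradient of $\zeta$ with respect to $p$ does not vanish in $(0,1)^2$. Such a ratio is the odds of a Bernoulli variable that can be generated by rejection from groups of samples, as in the block simulations of \cite{Mossel05}. The class contains RR and OR. It also covers RD, through its increasing function $(p_1+q_2)/(q_1+p_2)$. Let
\begin{equation}
\label{eq:basic}
\Theta=\log\zeta, \qquad a=\nabla\Theta, \qquad V=a\tr\Sigma a, \qquad W=a\cdot(X-np).
\end{equation}
The Cram\'er--Rao bound for estimating $\Theta$ from the block is $V/n$. For RR, $V=q_1/p_1+q_2/p_2$.

An \emph{exact reduction} is a pair $(M,Y)$, with values in standard Borel spaces, that is computed from the block and from independent auxiliary randomness, and is such that the conditional distribution of $Y$ given $M$ is the same at any two points of $(0,1)^2$ with equal $\zeta$. Let $j$ be the Fisher information about $\Theta$ in this conditional distribution. The \emph{efficiency} and the \emph{deficiency} of the reduction are
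\begin{equation}
\label{eq:def}
\eta(p)=\frac{V\E[j]}{n}, \qquad \Delta(p)=n(1-\eta(p)).
\end{equation}
Thus the output is worth $n-\Delta(p)$ pairs. Neither quantity changes if $\Theta$ is replaced by a smooth function of it with non-zero derivative.

Information can be lost in two ways: by not recording it in $(M,Y)$, or by placing it in $M$. The next proposition expresses this through the usual projection of the score.

\begin{proposition}
\label{prop:proj}
For an exact reduction, let $\bar W=\E[W\mid M]$ and $v=\E[\Var[W\mid M,Y]\mid M]$. Then
\begin{equation}
\label{eq:proj}
V\Delta=\E[v]+\E[\bar W^2]=\min_\Psi\E[(W-\Psi)^2],
\end{equation}
where $\Psi$ ranges over the square-integrable functions of $(M,Y)$, possibly depending on $p$, that satisfy $\E[\Psi\mid M]=0$.
\end{proposition}

A literal analogue of the Elias and Peres methods would output a random number of the variables used in \cite{Mendo26a}. (The rate of such procedures for one population is the subject of \cite[question~2]{Nacu05}.) This cannot raise the efficiency.

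\begin{proposition}
\label{prop:coins}
Let $\zeta$ be RR or OR. Suppose that, given $M$, the output $Y$ consists of $K=K(M)$ independent Bernoulli variables with odds $\zeta$. Then, for all $n$ and $p$,
\begin{equation}
\label{eq:rates}
\E[K]\le n(p_1+p_2) \quad \text{for RR}, \qquad \E[K]\le n(p_1q_2+p_2q_1) \quad \text{for OR},
\end{equation}
and $\eta(p)$ does not exceed the corresponding value in Eq.~\eqref{eq:limit}.
\end{proposition}

The rates in Eq.~\eqref{eq:rates} are already achieved, in the long run, by \cite[algorithms~1 and~2]{Mendo26a}. Any improvement must therefore use a different kind of output. For OR the classical choice suffices. The following bound, which rests on the estimating function of Mantel and Haenszel \cite{Mantel59}, is included only for comparison and is not claimed as new; see \cite{Schervish25,Events26} for detailed studies of this case.

\begin{proposition}
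\label{prop:OR}
For OR, the exact reduction $M=X_1+X_2$, $Y=X_1$ satisfies $\Delta(p)\le(p_1-p_2)^2/(p_1q_1+p_2q_2)$ for all $n$ and $p$.
\end{proposition}

\section{Least deficiency}
\label{sec:least}

\subsection{Lower bound}

Bounded deficiency is ruled out by a local condition on the parameter. It requires a vector $\tau$, tangent to the level curve of $\zeta$, such that
\begin{equation}
\label{eq:cond}
a\cdot\tau=0, \qquad \tau\cdot\nabla V<\tau\tr(\nabla^2\Theta)\Sigma a\le0.
\end{equation}
For RR, the choice $\tau=p$ turns the inequalities into $-V-2<-V\le0$, so the condition holds everywhere. For RD, $\tau=\pm(1,1)$ makes the middle term vanish, and $\tau\cdot\nabla V$ is a positive multiple of $\pm(1-p_1-p_2)$; so it holds whenever $p_1+p_2\ne1$. For OR, $\Sigma a=(1,-1)$ is constant, and the strict inequality becomes an equality. The odds ratio is thus a borderline case.

\begin{theorem}
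\label{theo:lower}
Let $\mathcal G\subset(0,1)^2$ be a non-empty open set, at each point of which Eq.~\eqref{eq:cond} holds for some $\tau$. There are $c>0$ and $n_0$, depending only on $\zeta$ and $\mathcal G$, such that every exact reduction of $n\ge n_0$ pairs satisfies
\begin{equation}
\label{eq:lower}
\int_{\mathcal G}\Delta(p)\dd p\ge c\sqrt n.
\end{equation}
For RR and RD this conclusion holds for every non-empty open $\mathcal G\subset(0,1)^2$.
\end{theorem}

Informally, the reason is the following. For a fixed value of $M$, the information in the output is constant along a level curve of $\zeta$. Under Eq.~\eqref{eq:cond}, the information left in the block is not. Unless $M$ is itself informative, it differs by order $\sqrt n$ between two points of the curve at distance $n^{-1/2}$. The distributions of $M$ at these points overlap, so the difference has to be lost at one of them.

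\subsection{Matching construction}

\begin{theorem}
\label{theo:upper}
Let $\zeta$ be any parameter of the form in Eq.~\eqref{eq:zeta}, with non-vanishing gradient, and let $\K\subset(0,1)^2$ be compact. There is $C$, depending only on $\zeta$ and $\K$, such that for every $n$ some exact reduction satisfies
\begin{equation}
\label{eq:upper}
\sup_{p\in\K}\Delta(p)\le C\sqrt n.
\end{equation}
\end{theorem}

The reduction depends on $\K$, but it is exact on the whole of $(0,1)^2$. In it, $M$ is a coarse estimate of $p$, and $Y$ is an integer that locates $X$ within a window of length of order $n^{3/4}$. The probabilities of the outputs are obtained by convolving a single \emph{signed} function with the distributions of a family of lattice random walks. The common factor cancels upon conditioning, which gives exactness. Its negative values remove most of the variance of the walks in the direction that is informative about $\zeta$, which gives the small loss. The main work is to show that all the convolutions are non-negative and can be normalized simultaneously. The resulting constant is very large, so the construction is meant as a proof of attainability rather than as a practical method.

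Theorems~\ref{theo:lower} and \ref{theo:upper} together show that, for RR or RD, any closed square $\K\subset(0,1)^2$ and all large $n$,
\begin{equation}
\label{eq:main}
c\sqrt n\le\inf\int_\K\Delta(p)\dd p\le\inf\,\sup_{p\in\K}\Delta(p)\le C\sqrt n,
\end{equation}
where the infima are over all exact reductions of $n$ pairs.

\section{Reductions of exponential type for relative risk}
\label{sec:exp}

An exact reduction for RR is of \emph{exponential type} if $Y$ is integer-valued and
\begin{equation}
\label{eq:exptype}
\Pr[Y=y\mid M]\propto h(M,y)\,\theta^y
\end{equation}
for some function $h$ that does not depend on $p$. This is the form that underlies Fisher's exact test, with $\theta$ in place of $\psi$. It is convenient because the likelihood ratio is monotone, and the outputs of independent blocks can simply be added. A reduction of this type is obtained by making the two sample sizes random, as follows.

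\begin{algorithm}[Reduction of exponential type for RR]
\label{algo:exp}
\ \\
\textbf{Inputs}: A block of $n$ pairs, and an integer $\ell$ with $1\le\ell\le n/4$.
\begin{enumerate}
\item Draw $Y\in\{-\ell,\ldots,\ell\}$, independently of the block, with probabilities $\pi_y\propto(\ell+1-|y|)^2$.
\item Keep the first $N_1=n-\ell+Y$ samples of population $1$ and the first $N_2=n-\ell-Y$ samples of population $2$.
\item Count the failures $F_1$ and $F_2$ among the kept samples of each population.
\end{enumerate}
\textbf{Output}: $M=(F_1,F_2)$ and $Y$.
\end{algorithm}

If $N_1$ were binomial with parameter $1/2$ and $N_1+N_2$ were fixed, the kept successes would be split binomially with odds $\theta$, as in the two-coin algorithm. The gain comes from making the imbalance $N_1-N_2$ much more variable than that. This wastes $\ell$ pairs, but it makes $M$ less informative.

\begin{theorem}
\label{theo:exp}
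Algorithm~\ref{algo:exp} is an exact reduction of exponential type, and for all $p\in(0,1)^2$
\begin{equation}
\label{eq:expupper}
\Delta(p)\le\ell+\frac{12n^2}{V\ell^2}+\frac{24n}{\ell^2}+\frac{8\ell^2}{n}.
\end{equation}
For $\ell=\lceil n^{2/3}\rceil$ this is $O(n^{2/3})$, uniformly on compact sets. Conversely, for every non-empty open $\mathcal G\subset(0,1)^2$ there are $c>0$ and $n_0$ such that every exact reduction of exponential type of $n\ge n_0$ pairs satisfies
\begin{equation}
\label{eq:explower}
\int_{\mathcal G}\Delta(p)\dd p\ge cn^{2/3}.
\end{equation}
\end{theorem}

As an example, for $p_1=p_2=1/2$, $n=10^4$ and $\ell=800$, Eq.~\eqref{eq:expupper} guarantees an efficiency above $77\%$, whereas Bernoulli outputs cannot exceed $50\%$. On the other hand, Eqs.~\eqref{eq:main} and \eqref{eq:explower} show that insisting on exponential type multiplies the least deficiency by a factor of order $n^{1/6}$.

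\section{Conclusions}
\label{sec:concl}

The transformations used in \cite{Mendo26a} produce their Bernoulli outputs at a rate that no block method can exceed. With arbitrary outputs, removing the baseline risk exactly from $n$ pairs costs order $\sqrt n$ pairs for RR and RD, over any closed square in $(0,1)^2$, while the cost for OR is bounded. For RR, outputs of exponential type cost order $n^{2/3}$. It remains open to find the best constants, to treat probabilities that tend to $0$ with $n$, and to attain the order $\sqrt n$ by a procedure as simple as Algorithm~\ref{algo:exp}.

\appendix

\section{Proofs}
\label{sec:proofs}

The symbols $f_p$ and $\D$ introduced in the first proof are used in later ones. Other auxiliary notation is local to each proof.

\subsection{Proof of Proposition~\ref{prop:proj}}

Fix $p^0\in(0,1)^2$. With respect to the distributions at $p^0$, the densities of $(M,Y)$ and $M$ at $p$ are
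\[
f_p(M,Y)=\E_{p^0}[b_p(X)/b_{p^0}(X)\mid M,Y], \qquad f_p(M)=\E_{p^0}[b_p(X)/b_{p^0}(X)\mid M].
\]
Each is a finite combination of the functions $b_p(x)$ with non-negative coefficients, and so is a polynomial in $p$ that is positive in $(0,1)^2$. Exactness means that $f_p(M,Y)/f_p(M)$ is almost surely the same at two points with equal $\zeta$. By continuity and separability, one null set serves for all such pairs of points.

Let $\D=(\Sigma a)\cdot\nabla$. Then $\D\Theta=V$ and $\D\log b_p(X)=W$, so that $\D\log f_p(M,Y)=\E[W\mid M,Y]$ and $\D\log f_p(M)=\bar W$. The conditional score for $\Theta$ is therefore $\Psi_0/V$, with $\Psi_0=\E[W\mid M,Y]-\bar W$, and
\begin{equation}
\label{eq:j}
V^2j=\E[\Psi_0^2\mid M]=\Var[W\mid M]-v.
\end{equation}
Taking expectations and using $\E[W^2]=nV$ gives the first equality in Eq.~\eqref{eq:proj}. The second holds because $\Psi_0$ is the orthogonal projection of $W$ onto the admissible functions $\Psi$. \qed

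\subsection{Proof of Proposition~\ref{prop:coins}}

Let $S$ be the number of ones in $Y$. For either parameter, $f_p(M,Y)=O(p_1^S)$ as $p_1\to0$ with $p_2$ fixed. The coefficients of $f_p(M,Y)$ are non-negative, so it contains no term $b_p(x)$ with $x_1<S$. Hence $S\le X_1$ almost surely, and likewise $K-S\le X_2$. This proves Eq.~\eqref{eq:rates} for RR. It also shows that $K$ is bounded, so $\E[K]$ is continuous in $p$.

For OR, compare $(p_1,p_2)$ with $(p_2,p_1)$. The Kullback--Leibler divergence is $(p_1-p_2)\log\psi$ for one input pair, and $(p_1-p_2)\log\psi/(p_1q_2+p_2q_1)$ for one output variable. The data-processing inequality and the chain rule give Eq.~\eqref{eq:rates} for $p_1\ne p_2$, and continuity covers $p_1=p_2$. The bounds on $\eta$ follow from $j=K\zeta/(1+\zeta)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:OR}}

Given $M$, the probability of $X=x$ is proportional to $\binom n{x_1}\binom n{x_2}\psi^{x_1}$, so the reduction is exact. Comparing adjacent values of $x_1$ shows that
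\[
\Psi=\frac{X_1(n-X_2)}{np_1q_2}-\frac{X_2(n-X_1)}{np_2q_1}
=W+\frac{(p_1-p_2)(X_1-np_1)(X_2-np_2)}{np_1q_1p_2q_2}
\]
has $\E[\Psi\mid M]=0$. Since $\E[(W-\Psi)^2]=(p_1-p_2)^2/(p_1q_1p_2q_2)$ and $V=1/(p_1q_1)+1/(p_2q_2)$, the result follows from Eq.~\eqref{eq:proj}. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}

Near a point of $\mathcal G$, choose smooth coordinates $(\Theta,\lambda)$ with $\D\lambda=0$. Then $\D=V\partial_\Theta$. Orient $\lambda$ so that $\tau=\partial p/\partial\lambda$ satisfies Eq.~\eqref{eq:cond} at that point. The strict inequality determines the orientation of $\tau$ and is preserved nearby. Hence this $\tau$ satisfies Eq.~\eqref{eq:cond} on a closed coordinate rectangle $I\times I_1$ contained in $\mathcal G$. The constants below depend only on $\zeta$ and this rectangle.

Let $e=\E[X-np\mid M]$ and $g=\D a=(\nabla^2\Theta)\Sigma a$. Since $\D W=g\cdot(X-np)-nV$, differentiating $\bar W$ gives
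\[
\D\bar W=\Var[W\mid M]+g\cdot e-nV.
\]
Write $-g/V^2=\gamma\Sigma^{-1}\tau+\gamma_1a$. Taking the scalar product with $\tau$ shows that
\begin{equation}
\label{eq:gamma}
\gamma\,\tau\tr\Sigma^{-1}\tau=-\tau\cdot g/V^2\ge0.
\end{equation}
As $a\cdot e=\bar W$, Eq.~\eqref{eq:j} becomes
\begin{equation}
\label{eq:jU}
j=U+\gamma_1\bar W+\frac{\partial_\Theta\bar W}{V}-\frac{v}{V^2}, \qquad U=\frac nV+\gamma\,\tau\tr\Sigma^{-1}e.
\end{equation}

Let $h=n^{-1/2}$. For the same value of $M$, compare the points $p$ and $p'$ with coordinates $(\Theta,\lambda)$ and $(\Theta,\lambda+h)$; primes denote evaluation at the latter. The distribution of $X$ given $M$ is an exponential family with natural parameter $\logit p$. Convexity of its cumulant function gives
\[
(\logit p'-\logit p)\cdot\bigl(e'-e+n(p'-p)\bigr)\ge0.
\]
Here $p'-p=h\tau+O(h^2)$ and $\logit p'-\logit p=h\Sigma^{-1}\tau+O(h^2)$. Therefore, with $Z=1+h|e|+h|e'|$,
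\[
\tau\tr\Sigma^{-1}(e'-e)\ge-\sqrt n\,\tau\tr\Sigma^{-1}\tau-CZ.
\]
Using Eq.~\eqref{eq:gamma}, the smoothness of the coefficients in $U$, and then Eq.~\eqref{eq:cond},
\[
U'-U\ge\sqrt n\,\frac{\tau\cdot g-\tau\cdot\nabla V}{V^2}-CZ\ge c\sqrt n-CZ.
\]
Exactness implies $j'=j$. Since $v\ge0$, Eq.~\eqref{eq:jU} yields
\begin{equation}
\label{eq:pointwise}
c\sqrt n\le\frac{\partial_\Theta\bar W}{V}-\frac{\partial_\Theta\bar W'}{V'}+C\bigl(Z+v'+|\bar W|+|\bar W'|\bigr).
\end{equation}

This inequality will be averaged with the weight $\nu=ff'/(f+f')$, where $f=f_p(M)$ and $f'=f_{p'}(M)$. Clearly $\nu\le\min\{f,f'\}$. Also, $\partial_\Theta\log\nu$ is a convex combination of $\bar W/V$ and $\bar W'/V'$, so
\begin{equation}
\label{eq:dnu}
|\partial_\Theta\nu|\le C\nu\,(|\bar W|+|\bar W'|).
\end{equation}
By the Cauchy--Schwarz inequality, and because processing the data cannot reduce the Hellinger affinity,
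\begin{equation}
\label{eq:overlap}
2\E_{p^0}[\nu]\ge\Bigl(\E_{p^0}\bigl[\sqrt{ff'}\bigr]\Bigr)^2\ge\Bigl(\sum_x\sqrt{b_p(x)b_{p'}(x)}\Bigr)^2\ge(1-Ch^2)^{2n}\ge c.
\end{equation}

Fix a smooth probability density $\chi$ supported in the interior of $I$. Multiply Eq.~\eqref{eq:pointwise} by $\chi(\Theta)\nu$, integrate over $\Theta$ and apply $\E_{p^0}$. By Eq.~\eqref{eq:overlap}, the left-hand side is at least $c\sqrt n$. On the right-hand side, integrate the first two terms by parts and use Eq.~\eqref{eq:dnu}. This gives
\[
c\sqrt n\le C\int_I\E_{p^0}\bigl[\nu\,(Z+v'+\bar W^2+\bar W'^2)\bigr]\dd\Theta
\le C\int_I\bigl(1+\Delta(p)+\Delta(p')\bigr)\dd\Theta,
\]
where the last step uses $\nu\le\min\{f,f'\}$, $\E[|e|]\le\sqrt n$ and Eq.~\eqref{eq:proj}. Integrating over the values of $\lambda$ for which $\lambda,\lambda+h\in I_1$ proves Eq.~\eqref{eq:lower} for large $n$. For RR and RD, every non-empty open set contains one on which Eq.~\eqref{eq:cond} holds. \qed

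\subsection{Proof of Theorem~\ref{theo:upper}}

A constant output has $\Delta=n$, so $n$ may be assumed large. Take closed squares $\K_1,\K_2,\K_3$ such that each set in the chain $\K\subset\K_1\subset\K_2\subset\K_3\subset(0,1)^2$ lies in the interior of the next. Four positive constants $\delta$, $\Lambda$, $\sigma$, $\eps$ will be fixed in this order, the last one sufficiently small. Let
\[
\rho=n^{1/4}, \qquad w=\lfloor\eps\rho^3\rfloor, \qquad D=\eps^{1/3}\rho^3.
\]
The values of $M$ and $Y$ are denoted by $m$ and $y$. All estimates are uniform in $m\in\K_3$ and $y\in\{0,\ldots,w\}$, and constants that multiply $w$ or a power of $\eps$ do not depend on $\eps$. Unless an argument is shown, $a$, $\Sigma$ and $V$ are evaluated at $m$. For a quantity $F=F_y$ that depends on $m$ and $y$, write
\[
\langle F\rangle=|F_y|+|\nabla_mF_y|+\rho^3|F_{y+1}-F_y|,
\]
with the last term omitted for $y=w$.

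\paragraph{Step 1: two increment distributions.}
Multiplying their monomials by powers of $p_i+q_i=1$, the polynomials $P_1$ and $P_2$ can be made homogeneous of a common degree in each pair $(p_i,q_i)$. Then
\[
\Gamma_i(u)=\frac{P_i(m_1e^{u_1},1-m_1,m_2e^{u_2},1-m_2)}{P_i(m_1,1-m_1,m_2,1-m_2)}, \qquad i=1,2,
\]
are moment generating functions of finitely supported distributions on $\mathbb Z^2$. Their ratio $r=\Gamma_1/\Gamma_2$ satisfies
\begin{equation}
\label{eq:r}
r(u)=\zeta(p)/\zeta(m) \quad \text{for } u=\logit p-\logit m.
\end{equation}
In particular, $\nabla r(0)=\Sigma a$. Let $\gamma=1+\delta/2-a\tr\nabla^2r(0)a/(2V^2)$, and define
\[
B=\frac{\Gamma_1^2+\Gamma_1\Gamma_2+\Gamma_2^2}{3}, \qquad
A=B+\delta(\Gamma_1-\Gamma_2)\Gamma_2+\delta\gamma(\Gamma_1-\Gamma_2)^2, \qquad R=\frac AB.
\]
Fix $\delta$ so small that the coefficients of $\Gamma_1^2$, $\Gamma_1\Gamma_2$ and $\Gamma_2^2$ in $A$ are at least $1/4$. Then $A$ and $B$ are moment generating functions of distributions on a fixed finite subset of $\mathbb Z^2$, with probabilities that are smooth in $m$ and bounded away from $0$.

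The ratio $R$ is a function of $m$ and $r$, with
\[
\log R=\delta(r-1)+\delta(\gamma-1-\delta/2)(r-1)^2+O(|r-1|^3).
\]
At $u=0$, the gradient of $\log R$ is thus $\mu=\delta\Sigma a$, and its second derivative in the direction $a$ vanishes by the choice of $\gamma$. Consequently, for real $u$ in a bounded set,
\begin{equation}
\label{eq:logR}
\log R(u)=\mu\cdot u+O\bigl(|u|\dist(u,\mathbb Ra)+|u|^3\bigr).
\end{equation}
Let $T_y$ be a sum of $w$ independent increments, with moment generating function $A^yB^{w-y}$. The two facts about the derivatives of $\log R$ mean that $\E[T_y]=\E[T_0]+y\mu$ and that $\Var[a\cdot T_y]$ does not depend on $y$.

\paragraph{Step 2: a signed function with positive convolutions.}
With $a^\perp=(-a_2,a_1)$, assign to $d\in\mathbb R^2$ the coordinates and norm
\[
s=\frac{a\cdot d}{\rho}, \qquad t=\frac{\Lambda\,a^\perp\cdot d}{\rho^2}, \qquad \|d\|=\max\{\rho|s|,\rho^2|t|\}.
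\]
Functions of $d$ are identified with functions of $(s,t)$, and $\langle\cdot\rangle$ is computed with $(s,t)$ fixed. Since $d=(\rho s\,a+\rho^2t\,a^\perp/\Lambda)/|a|^2$, the constant $\Lambda$ can be fixed so large that
\begin{equation}
\label{eq:d}
|d|+|\nabla_md|\le C(\rho|s|+\rho^2|t|), \qquad \frac{d\tr\Sigma^{-1}d}{2n}\le\frac{Cs^2}{\rho^2}+\frac{t^2}{24}.
\end{equation}
Let $(\xi_1,\xi_2)$ be the coordinates of $T_y-\E[T_y]$. The variance $v_0=\Var[\xi_1]$ is independent of $y$, and
\begin{equation}
\label{eq:xi}
v_0\le C\eps\rho, \qquad |\xi_1|\le C\eps\rho^2, \qquad |\xi_2|\le C\eps\rho.
\end{equation}

By Fourier inversion there is a real function $k$ with $\int k(s)e^{\alpha s}\dd s=\exp(-v_0\alpha^2/2-\alpha^4)$ for all complex $\alpha$. From here on, $\alpha=\alpha_0+i\omega$ with $|\alpha_0|\le1$, so that $|e^{-\alpha^4}|\le e^{-\omega^4+6\omega^2}$. Inverting along $\alpha_0=\pm1$ gives
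\begin{equation}
\label{eq:k}
|k(s)|\le C\exp(Cv_0^2-|s|).
\end{equation}
For $0<\sigma\le1/2$, define
\[
g(s,t)=e^{-t^2/2}\int e^{-\sigma|s-s'|}k(s')\dd s', \qquad G(s,t)=\E[g(s-\xi_1,t-\xi_2)].
\]
The function $g$ does not depend on $y$. It will be shown that, for suitable $\sigma$, all $s$ and $|t|\le\rho$,
\begin{equation}
\label{eq:G}
G>0, \qquad \langle G\rangle\le Ce^{-\sigma|s|-t^2/3}, \qquad G\ge c \ \text{ if } |s|,|t|\le1.
\end{equation}

Let $\phi(s)=\E[k(s-\xi_1)e^{t\xi_2-\xi_2^2/2}]$ and $H(\alpha,\beta)=e^{-v_0\alpha^2/2}\E[e^{\alpha\xi_1+\beta\xi_2}]$. Expressing $e^{-\xi_2^2/2}$ as a Gaussian characteristic function, and setting $\beta=t+i\nu$,
\begin{align}
\label{eq:Gphi}
G(s,t)&=e^{-t^2/2}\int e^{-\sigma|s-s'|}\phi(s')\dd s', \\
\label{eq:phi}
\phi(s)&=(2\pi)^{-3/2}\iint e^{-\alpha s-\alpha^4-\nu^2/2}H(\alpha,\beta)\dd\omega\dd\nu.
\end{align}
To bound $H$, let $\kappa_A(x_1,x_2)$ be $\log A(x_1a+x_2\Lambda a^\perp)$ with its Taylor terms in $x_1$, $x_2$ and $x_1^2$ removed, and define $\kappa_B$ in the same way. There is $c_0>0$, independent of $\eps$, such that these functions and their gradients in $m$ are analytic and bounded for $|x_1|,|x_2|\le2c_0$. Two regions of $(\omega,\nu)$ are distinguished.

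In the \emph{near region}, $|\omega|\le c_0\rho$ and $|\nu|\le\rho$. There
\[
\log H(\alpha,\beta)=\bigl(y\kappa_A+(w-y)\kappa_B\bigr)(\alpha/\rho,\beta/\rho^2).
\]
Since $w\le\eps\rho^3$ and $|\beta|\le2\rho$, Taylor expansion gives, for a real $\lambda=\lambda(m,y)=O(\eps)$,
\begin{align*}
\log H(\alpha,\beta)&=\lambda\alpha\beta+\log H(0,\beta)+O\bigl(\eps(|\alpha|^3+|\alpha|^2|\beta|/\rho+|\alpha||\beta|^2/\rho^2)\bigr), \\
\log H(0,\beta)&=\log H(0,t)+O(\eps|\nu|).
\end{align*}
It follows that
\begin{equation}
\label{eq:H0}
|H(\alpha,\beta)|\le H(0,t)\exp\bigl(\lambda\alpha_0t+C\eps(1+\omega^4+\nu^2)\bigr).
\end{equation}
Moreover, $\kappa_A$, $\kappa_B$ and their gradients in $m$ are $O(\rho^{-3}(1+|\alpha|+|\beta|)^3)$ at $(\alpha/\rho,\beta/\rho^2)$. Hence $\langle H\rangle\le C(1+|\alpha|+|\beta|)^3|H|$ in this region.

In the remaining \emph{far region}, $\rho\le C(|\omega|+|\nu|)$. View $H$ as a finite sum over the sequences of $w$ increments. The moduli of its terms add up to $e^{v_0\omega^2/2}H(\alpha_0,t)$. By Eq.~\eqref{eq:xi}, $v_0\omega^2\le C\eps(1+\omega^4+\nu^2)$, and Eq.~\eqref{eq:H0} applies to $H(\alpha_0,t)$. So this sum of moduli is also bounded by the right-hand side of Eq.~\eqref{eq:H0}. The logarithmic gradient in $m$ of each term is $O(\rho^3(1+|\alpha|+|\beta|)^2)$. Increasing $y$ by $1$ changes $H(\alpha_0,t)$ by a bounded factor.

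Altogether, for small $\eps$ and all real $\omega$, $\nu$,
\begin{equation}
\label{eq:H}
|H|\le\bar H:=H(0,t)\,e^{\lambda\alpha_0t+(1+\omega^4+\nu^2)/4}, \qquad
\langle H\rangle\le C(1+|\omega|+|\nu|+|t|)^5\bar H.
\end{equation}
Substituting into Eq.~\eqref{eq:phi}, with $\alpha_0=\pm1$,
\begin{equation}
\label{eq:phibound}
|\phi(s)|\le C_0H(0,t)e^{-|s-\lambda t|}, \qquad \langle\phi(s)\rangle\le C(1+|t|)^5H(0,t)e^{-|s-\lambda t|},
\end{equation}
where $C_0$ is an \emph{absolute} constant. Under the distribution tilted by $e^{t\xi_2}$, the mean and variance of $\xi_2$ are the first two derivatives of $\log H(0,t)$, which are $O(\eps)$. Since $\int k=1$, Jensen's inequality gives
\[
\int\phi(s)\dd s=\E[e^{t\xi_2-\xi_2^2/2}]\ge H(0,t)/2.
\]
Fix $\sigma$ so small that $C_0\int(e^{\sigma|x|}-1)e^{-|x|}\dd x\le1/4$; this choice does not involve $\eps$. Because
\[
\bigl|e^{-\sigma|s-s'|}-e^{-\sigma|s-\lambda t|}\bigr|\le e^{-\sigma|s-\lambda t|}\bigl(e^{\sigma|s'-\lambda t|}-1\bigr),
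\]
Eqs.~\eqref{eq:Gphi} and \eqref{eq:phibound} yield
\[
G\ge\tfrac14H(0,t)e^{-t^2/2-\sigma|s-\lambda t|}, \qquad
\langle G\rangle\le C(1+|t|)^5H(0,t)e^{-t^2/2-\sigma|s-\lambda t|}.
\]
As $1\le H(0,t)\le e^{Ct^2/\rho}$, this proves Eq.~\eqref{eq:G}.

\paragraph{Step 3: truncation.}
Let $\tilde g$ equal $g$ for $\|d\|\le2D$, equal $|g|$ for $2D<\|d\|\le4D$, and vanish elsewhere. Define $\tilde G$ from $\tilde g$ as $G$ was defined from $g$. For small $\eps$, $\|T_y-\E[T_y]\|\le Cw\le D$ and $5D\le\rho^3$. Therefore $\tilde G=G$ for $\|d\|\le D$, and $\tilde G=0$ for $\|d\|>5D$.

The function $\tilde G$ is non-negative everywhere. Indeed, for $\|d\|\le3D$ its definition only involves points where $\tilde g\ge g$, so $\tilde G\ge G>0$. For $\|d\|>3D$ it only involves points where $\tilde g\ge0$. In addition, Eqs.~\eqref{eq:xi} and \eqref{eq:k}, with $(t-\xi_2)^2/2\ge t^2/3-\xi_2^2$, give
\begin{equation}
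\label{eq:Gtilde}
\tilde G\le C\exp\bigl(C\eps\rho^2-\sigma|s|-t^2/3\bigr).
\end{equation}

\paragraph{Step 4: division by the binomial probabilities.}
Extend $b_m$ to real arguments by means of the gamma function. For $\|d\|\le5D$ let
\[
z=nm+y\mu, \qquad Q=\frac{b_m(z)}{b_m(z+d)}, \qquad \Phi=\tilde G\,Q,
\]
and set $\Phi=0$ for other $d$. Both $z/n$ and $(z+d)/n$ are within $O(1/\rho)$ of $m$. Expanding the Kullback--Leibler divergence, with $h=x/n-m$,
\begin{equation}
\label{eq:logb}
\log b_m(x)=L(x)-n\bigl(h\tr\Sigma^{-1}h/2+\mathcal R(h)\bigr), \qquad L(x)=\log b_{x/n}(x).
\end{equation}
The remainder $\mathcal R$ is smooth in $(h,m)$ and is $O(|h|^3)$. By the standard estimate for the digamma function, $\nabla L=O(1/n)$. Since $\Sigma^{-1}\mu=\delta a$,
\[
\log Q=\frac{\delta ys}{\rho^3}+\frac{d\tr\Sigma^{-1}d}{2n}+\int_0^1d\cdot\nabla\mathcal R\Bigl(\frac{y\mu+\tau d}{n}\Bigr)\dd\tau+L(z)-L(z+d).
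\]
The argument of $\nabla\mathcal R$ and its gradient in $m$ are $O(1/\rho)$, and its increment in $y$ is $O(1/n)$. Hence $\langle\cdot\rangle$ of the integral is $O(|s|/\rho+|t|)$, by Eq.~\eqref{eq:d}. Also, $\langle L(z)-L(z+d)\rangle=O(1)$. Using Eq.~\eqref{eq:d} again, with $y\le\eps\rho^3$ and $|s|\le5\eps^{1/3}\rho^2$, it follows for small $\eps$ that
\begin{equation}
\label{eq:Q}
Q\le Ce^{\sigma|s|/4+t^2/12}, \qquad \langle\log Q\rangle\le C(1+|s|+t^2).
\end{equation}
The last bound is $O(\rho^2)$, so $Q_{y+1}/Q_y$ is bounded. If $\|d\|>D$, then $|s|>\eps^{1/3}\rho^2$ or $t^2>\eps^{2/3}\rho^2$, and either outweighs the term $C\eps\rho^2$ in Eq.~\eqref{eq:Gtilde} when $\eps$ is small. Fix $\eps$ accordingly. Then Eqs.~\eqref{eq:G}, \eqref{eq:Gtilde} and \eqref{eq:Q} give
\begin{equation}
\label{eq:Phi}
\langle\Phi\rangle\le Ce^{-\sigma|s|/2-t^2/5} \ \text{ for } \|d\|\le D, \qquad
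0\le\Phi\le Ce^{-c\rho^2} \ \text{ for } \|d\|>D.
\end{equation}
Let $N=\iint_{\|d\|\le D}\Phi\dd s\dd t$. In the coordinates $(s,t)$ the domain does not depend on $m$ or $y$, and $\Phi\ge c$ for $|s|,|t|\le1$. Thus
\begin{equation}
\label{eq:N}
N\ge c, \qquad \langle N\rangle\le C.
\end{equation}

\paragraph{Step 5: the reduction and its exactness.}
Let $J=\Lambda|a|^2\rho^{-3}\det(\partial z/\partial m)$. As $\partial z/\partial m$ is $n$ times the identity plus $y\,\partial\mu/\partial m$, this is positive, and $J_{y+1}/J_y=1+O(1/n)$.

Fix $y$ and a point $x$ with $x/n$ within $O(1/\rho)$ of $\K_2$. Every $m$ with $\Phi(x-z)\ne0$ lies in a disc of radius $C/\rho$ around $x/n$, and this disc is contained in $\K_3$. On it, consider the coordinates $(s,t)$ of $d=x-z$ as functions of $m$. The derivative of $(\rho s,\rho^2t)/n$ differs by $O(1/\rho)$ from a constant matrix with bounded inverse. So the map is a diffeomorphism onto its image, and the image contains the region $\|d\|\le5D$ if the constant in the radius is large enough. The Jacobian determinant of $(s,t)$ has modulus $J(1+O(|d|/n))$. If $m^*$ is the point mapped to $(0,0)$, both $|m-m^*|$ and $|d|/n$ are at most $C(|s|+|t|)/\rho^2$. Changing variables, and replacing $m$ by $m^*$ in $\Phi/N$ by means of Eqs.~\eqref{eq:Phi} and \eqref{eq:N},
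\begin{equation}
\label{eq:unity}
\int_{\K_3}\frac JN\,\Phi(x-z)\dd m=1+O(\rho^{-2}).
\end{equation}

Let $\pi_y\propto y^2(w-y)^2$ be probabilities on $\{0,\ldots,w\}$. Given $X=x$, draw $(M,Y)$ in $\K_2\times\{0,\ldots,w\}$ with density
\begin{equation}
\label{eq:kernel}
\Bigl(1-\frac{C_1}{\rho^2}\Bigr)\pi_y\,\frac JN\,\Phi(x-z),
\end{equation}
and with the remaining probability output a special symbol $M=*$ and $Y=0$. By Eq.~\eqref{eq:unity}, a large constant $C_1$ makes the total mass of Eq.~\eqref{eq:kernel} at most $1$ for every $x$. When $x/n\in\K_1$ the disc lies in $\K_2$, and then
\begin{equation}
\label{eq:fail}
\Pr[M=*\mid X=x]\le C\rho^{-2}.
\end{equation}

Let $p\in(0,1)^2$ be arbitrary and $u=\logit p-\logit m$. The ratio $b_p(x)/b_m(x)$ is $e^{u\cdot x}$ times a function of $(m,p)$. Furthermore,
\[
\tilde G(x-z)=\E\bigl[\tilde g(x-T_y-nm+\E[T_0])\bigr].
\]
As a function of $x\in\mathbb Z^2$, this is the convolution of the distribution of $T_y$ with a finitely supported function that does not depend on $y$. Its support lies in $\{0,\ldots,n\}^2$. Hence $\sum_x\tilde G(x-z)e^{u\cdot x}$ equals $R(u)^y$ times a function of $(m,p)$. Multiplying Eq.~\eqref{eq:kernel} by $b_p(x)$ and summing over $x$ now gives
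\begin{equation}
\label{eq:condlaw}
\Pr[Y=y\mid M=m]\propto\pi_y\,\frac JN\,b_m(z)R(u)^y.
\end{equation}
By Eq.~\eqref{eq:r}, this depends on $p$ only through $\zeta$. The reduction is therefore exact.

\paragraph{Step 6: the deficiency.}
Let $p\in\K$. On the event $M\ne*$, evaluate all quantities at $m=M$, $y=Y$ and $d=X-z$, and put $U=1+|s|+|t|+|X-np|/\rho^2$. The change of variables in Step~5, Eq.~\eqref{eq:Phi} and the moment bounds for the binomial distribution imply
\begin{equation}
\label{eq:moments}
\E\bigl[U^{12}\,1_{\{M\ne*,\,Y=y\}}\bigr]\le C\pi_y.
\end{equation}
Since $|z-np|\le C\rho^2U$,
\[
p-m=\frac{y\mu}{n}+O\Bigl(\frac U{\rho^2}\Bigr)=O\Bigl(\frac U\rho\Bigr), \qquad
u=\Sigma^{-1}(p-m)+O(|p-m|^2)=\frac{\delta y}{n}\,a+O\Bigl(\frac{U^2}{\rho^2}\Bigr).
\]
Also $|u|\le C|p-m|$, so Eq.~\eqref{eq:logR} gives $\log R(u)=\mu\cdot u+O(U^3/\rho^3)$.

Write the ratio of the probabilities in Eq.~\eqref{eq:condlaw} at $y+1$ and $y$ as $(\pi_{y+1}/\pi_y)e^\Omega$. By Eq.~\eqref{eq:N} and the digamma estimate,
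\[
\Omega=\log R(u)+\mu\cdot\bigl(\logit m-\logit(z/n)\bigr)+O(\rho^{-3}).
\]
In particular, $\Omega$ is bounded. Substituting the expansion of $\log R$, and using $\mu=\delta\Sigma(p)a(p)+O(U/\rho)$,
\[
\Omega=\mu\cdot\bigl(\logit p-\logit(z/n)\bigr)+O(U^3/\rho^3)=-\frac\delta n\,a(p)\cdot(z-np)+O(U^3/\rho^3).
\]
Now $W=a(p)\cdot(z-np)+a(p)\cdot d$, and $a(p)\cdot d=\rho s+O(|p-m||d|)=O(\rho U^2)$. Thus $\Omega=-\delta W/n+O(U^3/\rho^3)$. As $|W|\le C\rho^2U$ and $\Omega$ is bounded,
\begin{equation}
\label{eq:Omega}
\frac n\delta\,(1-e^\Omega)=W+O(\rho U^6).
\end{equation}

In the manner of Stein's method \cite{Stein86}, define
\[
\Psi=\frac n\delta\Bigl(1_{\{Y\ge2\}}-\frac{\pi_{Y+1}}{\pi_Y}e^\Omega\Bigr) \quad \text{if } M\ne*,
\]
and $\Psi=0$ otherwise. Because $\pi_0=\pi_w=0$, both terms in the parentheses have conditional mean $\Pr[2\le Y\le w-1\mid M]$. Hence $\E[\Psi\mid M]=0$. For $1\le y\le w-1$ and $y_*=\min\{y,w-y\}$, one has $\pi_y\le Cy_*^2/w^3$ and $|\pi_{y+1}/\pi_y-1|\le C/y_*$. By Eqs.~\eqref{eq:moments} and \eqref{eq:Omega},
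\[
\E\bigl[(W-\Psi)^21_{\{M\ne*\}}\bigr]\le C\rho^2+Cn^2\Biggl(\pi_1+\sum_{y=1}^{w-1}\pi_y\Bigl(\frac{\pi_{y+1}}{\pi_y}-1\Bigr)^2\Biggr)\le C\rho^2+\frac{Cn^2}{w^2}\le C\rho^2.
\]
Lastly, Eq.~\eqref{eq:fail} and Hoeffding's inequality give
\[
\E\bigl[W^21_{\{M=*\}}\bigr]\le C\rho^{-2}\E[W^2]+Cn^2\Pr[X/n\notin\K_1]\le C\rho^2.
\]
Since $\rho^2=\sqrt n$, Proposition~\ref{prop:proj} proves Eq.~\eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{theo:exp}}

For RR, $a=(1/p_1,-1/p_2)$ and $W=X_1/p_1-X_2/p_2$.

\paragraph{Upper bound.}
In Algorithm~\ref{algo:exp}, the probability of $M$ given $Y=y$ is
\[
b_y=\binom{N_1}{F_1}\binom{N_2}{F_2}p_1^{N_1-F_1}q_1^{F_1}p_2^{N_2-F_2}q_2^{F_2}.
\]
Hence Eq.~\eqref{eq:exptype} holds with $h(M,y)=\pi_y\binom{n-\ell+y}{F_1}\binom{n-\ell-y}{F_2}$. Given $(M,Y)$, only the discarded samples contribute to the variance of $W$. There are on average $\ell$ of them in each population, so $\E[v]=\ell V$.

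Let $R_i=(N_i-F_i)/(N_ip_i)$. Given $Y$, these variables are independent, with mean $1$ and variances $q_i/(N_ip_i)$, whose sum is at most $2V/n$. Also,
\[
\E[W\mid M,Y]=n(R_1-R_2)-(n-N_1)(R_1-1)+(n-N_2)(R_2-1).
\]
Let $c_y$ be the probability of $M$ with sample sizes $n-\ell+y$ and $n-\ell-y-1$. For $Y=y$, $R_1b_y=c_{y-1}$ and $R_2b_y=c_y$. Summation by parts, with $\pi_{\pm(\ell+1)}=0$, gives
\[
\sum_y\pi_y(c_{y-1}-c_y)=\sum_{y=-\ell}^0(\pi_y-\pi_{y-1})c_{y-1}-\sum_{y=0}^\ell(\pi_y-\pi_{y+1})c_y.
\]
Thus $\bar W=\E[\Xi\mid M]$, where $k=\ell+1-|Y|$, $\gamma=1-(k-1)^2/k^2$ and
\[
\Xi=n\gamma\bigl(1_{\{Y\le0\}}R_1-1_{\{Y\ge0\}}R_2\bigr)-(n-N_1)(R_1-1)+(n-N_2)(R_2-1).
\]
Given $Y$, the mean of $\Xi$ has modulus at most $n\gamma$, and the coefficient of each $R_i$ has modulus at most $\max\{n\gamma,2\ell\}$. Therefore
\[
\E[\bar W^2]\le\E[\Xi^2]\le n^2\E[\gamma^2]+\frac{2V}{n}\bigl(n^2\E[\gamma^2]+4\ell^2\bigr).
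\]
Since $\gamma\le2/k$ and $\sum_y(\ell+1-|y|)^2\ge(2\ell+1)(\ell+1)^2/3$, it follows that $\E[\gamma^2]\le12/\ell^2$. Proposition~\ref{prop:proj} then gives Eq.~\eqref{eq:expupper}.

\paragraph{Lower bound.}
Use the coordinates $(\Theta,\lambda)$ with $\lambda=q_1q_2$, for which $\D=V\partial_\Theta$. Choose a closed coordinate rectangle $I\times I_1$ in $\mathcal G$ on which $p_1\ne p_2$. Fix $\lambda\in I_1$, and let $L=1+\int_I\Delta\dd\Theta$.

Under Eq.~\eqref{eq:exptype}, the support of $Y$ given $M$ does not depend on $p$. It is finite, because each $f_p(M,y)$ has degree at most $n$ in $p_1$. The covariance matrix of $X$ given $(M,Y)$ is the Hessian of $\log(f_p(M,Y)/(q_1q_2)^n)$ with respect to $\logit p$. The only term of this function that involves both $Y$ and $p$ is $Y\Theta$, and the Hessian of $\Theta$ is diagonal with entries $-p_1q_1$ and $p_2q_2$. Consequently,
\[
\Var[W\mid M,Y]=v+\Bigl(\frac1{p_2}-\frac1{p_1}\Bigr)\bigl(Y-\E[Y\mid M]\bigr).
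\]
Let $d$ be the distance from $\E[Y\mid M]$ to the lowest point of the conditional support if $p_1>p_2$, or to the highest point if $p_1<p_2$. The variance above is non-negative at that point, so $v\ge cd$ and $\E[d]\le C\Delta$. Moreover, $j=\Var[Y\mid M]=\pm\partial_\Theta d$, with a fixed sign.

Let $D>0$, and let $\chi$ be a smooth probability density supported in the interior of $I$. Integrating $\partial_\Theta\min\{d,D\}$ by parts against $\chi f_p(M)$, and using Eq.~\eqref{eq:proj},
\begin{equation}
\label{eq:e1}
\int_I\chi\E[j\,1_{\{d<D\}}]\dd\Theta\le D\int_I\bigl(|\chi'|+\chi\E[|\bar W|]/V\bigr)\dd\Theta\le CD\sqrt L.
\end{equation}
On the other hand, $\Psi_0^2\ge W^2/2-(W-\Psi_0)^2$, $\E[W^4]\le Cn^2$ and $\Pr[d\ge D]\le C\Delta/D$. By Eq.~\eqref{eq:j} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:e2}
\E[j\,1_{\{d<D\}}]\ge cn-Cn\sqrt{\Delta/D}-C\Delta.
\end{equation}
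Take $D$ to be a large constant multiple of $L$. Then Eqs.~\eqref{eq:e1} and \eqref{eq:e2} give $n\le CL^{3/2}$. Integrating the resulting bound $L\ge cn^{2/3}$ over $\lambda$ proves Eq.~\eqref{eq:explower} for large $n$. \qed

\end{document}
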